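\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bhat}{\hat{\beta}_{1,PD}}

\title{On the asymptotic normality of the pairwise differences estimator for linear dyadic models: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise differencing removes the two-way fixed effects from a linear dyadic regression, but it produces an estimator that sums over dependent quadruples of agents. The main theorem of \citet{szini2023} states that this estimator is asymptotically normal. This paper gives a short, self-contained proof. First, a change of indices writes both the score and the Hessian exactly as weighted sums over dyads. Second, splitting the agents into disjoint pairs reduces each approximation to one for an i.i.d.\ sample mean. The textbook argument with characteristic functions then gives normality. No variance decomposition, count of overlapping quadruples or conditional central limit theorem is needed. The proof uses second moments only and lets an agent's sender and receiver attributes be dependent. It also yields the equivalence of the score to both H\'ajek projections and the consistency of both variance estimators.
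\end{abstract}

\section{Introduction}

Dyadic regressions describe outcomes that belong to pairs of agents, such as the exports of one country to another. They usually contain a fixed effect for the sender and another for the receiver. Both can be removed by comparing two senders across two receivers. \citet{charbonneau2017} and \citet{jochmans2018} use such comparisons for directed link formation, \citet{graham2017} uses related ones for undirected links, and \citet{jochmans2017} uses them for multiplicative gravity models. The resulting scores are sums over quadruples of agents, and quadruples that overlap are dependent.

\citet{szini2023} studies the linear model. Theorem 4 of that paper states that least squares on the differenced data has a centered normal limit at the rate $\sqrt{N(N-1)}$, where $N$ is the number of agents. The argument follows \citet{graham2017} and has four parts. It computes the variance of the score by sorting pairs of quadruples according to their overlap. It derives H\'ajek projections and matches their variances with that of the score. It treats the Hessian by a second overlap count and Chebyshev's inequality, which involves fourth moments of the regressor. Finally, it appeals to the conditional Lyapunov theorem of \citet{rao2009}, in a lemma whose proof the September 2023 version postpones. For a logistic model, \citet{szini2026} carries out this last step by checking a fourth-moment condition. A more general route to limits of this kind is the orthogonal decomposition indexed by graphs of \citet{janson1991}, which \citet{leminh2024} develops for bipartite arrays.

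Our purpose is to prove the theorem without any of this machinery. The key point is that the score is \emph{exactly} a weighted sum of the i.i.d.\ errors, and that the Hessian is a sum with the \emph{same} weights. A single bound on a single weight, Equation \eqref{eq:weight}, therefore replaces the first three parts above. One inequality between characteristic functions replaces the fourth. The only limit theorems we use are the law of large numbers for i.i.d.\ variables, dominated convergence, and the theorems of L\'evy and Slutsky.

The devices themselves are classical, and our contribution is their combination. The change of indices is a dyadic form of the identity that writes a sample covariance through pairwise differences. \citet{ishimaru2021} applies that identity to two-way fixed effects in panels, and its counterpart for symmetric arrays is the U-centering of \citet{szekely2014}; see also \citet{zhang2026}. The underlying symmetry in senders and in receivers appears in \citet{jochmans2018}. Averaging over disjoint pairs is due to \citet[Section 5]{hoeffding1963}. The comparison of characteristic functions is the usual proof of the central limit theorem \citep[Section 27]{billingsley1995}, applied with random weights; see \citet{hu2025} for general results on randomly weighted sums. The explicit form of the projections is in \citet{szini2023}.

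Section 2 states the model and Section 3 rewrites the estimator. Section 4 bounds the weights and obtains the projections. Section 5 contains the main theorem and the estimation of the asymptotic variance, and Section 6 concludes. All proofs are in Appendix A.

\bigskip
\noindent\textbf{Notation}

There are $N\ge4$ agents and $n=N(N-1)$ directed dyads. Indices in one subscript are always distinct. We write $\avg_{ij}$ for the mean over ordered pairs and $\avg_{ijkl}$ for the mean over ordered quadruples. When $i$ and $j$ are fixed, $\avg_{kl}$ is the mean over ordered pairs of the other $N-2$ agents. Finally, $\|V\|_p=(\E|V|^p)^{1/p}$, and limits are taken as $N\to\infty$.

\section{A linear model for directed dyads}

We observe $(Y_{ij},X_{ij})$ for all $i\ne j$, where
\begin{equation}
Y_{ij}=\beta_1X_{ij}+\theta_i+\xi_j+U_{ij},\qquad X_{ij}=f(A_i,B_j),
\end{equation}
and $f$ is a measurable real function of the agents' attributes. The fixed effects $\theta_i$ and $\xi_j$ are arbitrary. For any array $V$, define the pairwise difference
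\[
\tilde V_{ijkl}=V_{ij}-V_{ik}-V_{lj}+V_{lk}.
\]

\begin{assumption}\label{a1}
The errors $U_{ij}$ are i.i.d.\ with mean zero and variance $\sigma_u^2<\infty$, and their array is independent of the attributes.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(A_i,B_i)$ are i.i.d.\ across agents, and $\E[X_{12}^2]<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$\Gamma:=\E[\tilde X_{1234}^2]>0$.
\end{assumption}

These assumptions hold throughout, and they ask no more than Theorem 4 of \citet{szini2023}. The moment condition on $X_{12}$ is equivalent to the one in Proposition 1 there. That proposition lists the invertibility of $\Gamma$ as a conclusion, but it has to be assumed, since an additive $f$ gives $\tilde X=0$ and leaves the estimator undefined. We drop the requirement that $A_i$ be independent of $B_i$. In particular, $A_i=B_i$ is allowed, as when $X_{ij}$ is a distance.

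\section{The pairwise differences estimator as a sum over dyads}

Differencing removes every term that depends on the sender alone or on the receiver alone, so $\tilde Y_{ijkl}=\beta_1\tilde X_{ijkl}+\tilde U_{ijkl}$. Define the Hessian and the score by
\[
\hat\Gamma=\avg_{ijkl}\tilde X_{ijkl}^2,\qquad U_N=\avg_{ijkl}\tilde X_{ijkl}\tilde U_{ijkl}.
\]
The pairwise differences estimator is
\begin{equation}\label{eq:est}
\bhat=\hat\Gamma^{-1}\avg_{ijkl}\tilde X_{ijkl}\tilde Y_{ijkl}=\beta_1+\hat\Gamma^{-1}U_N,
\end{equation}
with an arbitrary value when $\hat\Gamma=0$.

To each dyad we attach a weight and its population version,
\[
Z_{ij}=\avg_{kl}\tilde X_{ijkl},\qquad W_{ij}=X_{ij}-a(A_i)-b(B_j)+\E[X_{12}],
\]
where $a(x)=\E[f(x,B_1)]$ and $b(y)=\E[f(A_1,y)]$. Both depend on the attributes only. Let $\F_{ij}$ be the $\sigma$-field generated by $(A_i,B_i,A_j,B_j,U_{ij},U_{ji})$. Integrating out agents $k$ and $l$ gives
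\begin{equation}\label{eq:cond}
\E[\tilde X_{ijkl}\mid\F_{ij}]=W_{ij},\qquad\text{and hence}\qquad \E[Z_{ij}\mid\F_{ij}]=W_{ij}.
\end{equation}
In particular, $\omega:=\E[W_{12}^2]$ is finite.

\begin{lemma}\label{lem:exact}
For every $N\ge4$,
\[
U_N=4\avg_{ij}Z_{ij}U_{ij},\qquad \hat\Gamma=4\avg_{ij}Z_{ij}W_{ij}.
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix A.1.

\section{Using disjoint pairs in dyadic settings}

\subsection{Bounding an average over pairs}

We want to replace $Z_{ij}$ by $W_{ij}$ in Lemma \ref{lem:exact}. The weight $Z_{ij}$ is an average over all pairs $(k,l)$. Hoeffding's observation is that such an average is at least as accurate as an average over disjoint pairs, which is an ordinary sample mean.

\begin{lemma}\label{lem:pair}
Let $\bar H$ be the mean of integrable variables $H_{kl}$ over the ordered pairs of $M\ge2$ agents. Suppose that, given a $\sigma$-field $\mathcal G$, the $H_{kl}$ have a common law with mean $h$, and that those indexed by any family of disjoint pairs are independent. Then:
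\begin{enumerate}
\item[(i)] $\E[(\bar H-h)^2]\le \E[H_{kl}^2]/\lfloor M/2\rfloor$.
\item[(ii)] If $\mathcal G$ is trivial and the common law does not depend on $M$, then $\E|\bar H-h|\to0$ as $M\to\infty$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} See Appendix A.2.

\medskip
Given $\F_{ij}$, the variable $\tilde X_{ijkl}$ is a fixed function of $(B_k,A_l)$. So part (i) applies to the other $N-2$ agents, and with \eqref{eq:cond} it gives
\begin{equation}\label{eq:weight}
\varepsilon_N^2:=\E[(Z_{ij}-W_{ij})^2]\le\frac{2\Gamma}{N-3}.
\end{equation}
Likewise, $W_{ij}^2$ is a fixed function of $(A_i,B_j)$, so part (ii) gives
\begin{equation}\label{eq:lln}
\avg_{ij}W_{ij}^2\xrightarrow{p}\omega.
\end{equation}

\subsection{Deriving the H\'ajek projections and their equivalence to $U_N$}

The following objects are those in terms of which \citet{szini2023} states the results.

\begin{definition}
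Let $s_{ijkl}$ be the mean of $\tilde X\tilde U$ over the $24$ orderings of $\{i,j,k,l\}$, and set
\[
\bar s_{ij}=\E[s_{ijkl}\mid A_i,B_j,U_{ij}],\qquad \delta_2=\E[\bar s_{12}^2],\qquad \Delta_2=\operatorname{Cov}(s_{1234},s_{1256}).
\]
The two H\'ajek projections are
\[
\hat U_{N,1}=\sum_{i\ne j}\E[U_N\mid A_i,B_j,U_{ij}],\qquad \hat U_{N,2}=\sum_{i<j}\E[U_N\mid\F_{ij}].
\]
\end{definition}

All of them can be read off Lemma \ref{lem:exact}, because $s_{1234}$ is the score of a network with four agents. Write
\[
S_N=n^{-1/2}\sum_{i\ne j}W_{ij}U_{ij}.
\]
The next result contains Theorems 1 and 2 of \citet{szini2023}.

\begin{theorem}\label{thm:proj}
Under Assumptions \ref{a1} and \ref{a2}:
\begin{enumerate}
\item[(i)] $\E[(\sqrt n\,U_N-4S_N)^2]=16\sigma_u^2\varepsilon_N^2=O(1/N)$ and $\operatorname{Var}(\sqrt n\,U_N)=16\sigma_u^2(\omega+\varepsilon_N^2)$.
\item[(ii)] $\sqrt n\,\hat U_{N,1}=\sqrt n\,\hat U_{N,2}=4S_N$, $\ \bar s_{ij}=W_{ij}U_{ij}/3$, and $144\delta_2=72\Delta_2=16\sigma_u^2\omega$.
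\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} See Appendix A.3.

\section{Asymptotic properties of the estimator and variance estimation}

\subsection{Asymptotic properties of $\bhat$}

It remains to find the limits of $\hat\Gamma$ and $S_N$. Both come from \eqref{eq:lln}.

\begin{proposition}\label{prop:hess}
$\hat\Gamma\xrightarrow{p}\Gamma=4\omega$.
\end{proposition}

\noindent\textit{Proof.} See Appendix A.4.

\begin{lemma}\label{lem:clt}
$S_N\xrightarrow{d}N(0,\sigma_u^2\omega)$.
\end{lemma}

\noindent\textit{Proof.} See Appendix A.5.

\medskip
We arrive at the main result, which contains Theorems 3 and 4 of \citet{szini2023}.\footnote{The factor $\delta_2$ is missing from the display in Theorem 4 there. It is present in the preceding lemma and in the formulas that follow.}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, $\bhat\xrightarrow{p}\beta_1$ and
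\[
\sqrt{N(N-1)}\,(\bhat-\beta_1)=\Gamma^{-1}\sqrt{N(N-1)}\,U_N+o_p(1)\xrightarrow{d}N(0,\Sigma),
\]
where
\[
\Sigma=\Gamma^{-1}144\,\delta_2\,\Gamma^{-1}=\Gamma^{-1}72\,\Delta_2\,\Gamma^{-1}=\sigma_u^2/\omega .
\]
\end{theorem}

\noindent\textit{Proof.} See Appendix A.6.

\begin{remark}
For a vector of regressors, let $\omega=\E[W_{12}W_{12}']$ and assume that it is invertible. Lemma \ref{lem:exact}, Theorem \ref{thm:proj} and Proposition \ref{prop:hess} are then proved entry by entry, and Lemma \ref{lem:clt} applies to every linear combination $c'W_{ij}$. The limit is $N(0,\sigma_u^2\omega^{-1})$.
\end{remark}

\subsection{Consistent estimators of $\delta_2$ and $\Delta_2$}

This subsection is not needed for Theorem \ref{thm:main}. The estimators proposed by \citet[Section 5.2]{szini2023} are
\[
\hat\delta_2=\avg_{ij}\hat s_{ij}^2,\qquad \hat\Delta_2=\avg_{ij}(\hat s_{ij}+\hat s_{ji})^2,\qquad
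\hat s_{ij}=\frac13\avg_{kl}\tilde X_{ijkl}\big(\tilde Y_{ijkl}-\bhat\tilde X_{ijkl}\big).
\]
There, $\hat s_{ij}$ is written with eight terms of weight $1/24$ for each unordered pair $\{k,l\}$. Four of them equal our summand for $(k,l)$ and four equal our summand for $(l,k)$, so the definitions agree. Consistency is stated there without proof. It follows from Lemma \ref{lem:pair} with no further moment condition.

\begin{theorem}\label{thm:var}
Under Assumptions \ref{a1}--\ref{a3}, $\hat\delta_2\xrightarrow{p}\delta_2$ and $\hat\Delta_2\xrightarrow{p}\Delta_2$. Hence $144\,\hat\delta_2/\hat\Gamma^2$ and $72\,\hat\Delta_2/\hat\Gamma^2$ both converge in probability to $\Sigma$.
\end{theorem}

\noindent\textit{Proof.} See Appendix A.7.

\section{Conclusion and Further Research}

We obtained the limit distribution of the pairwise differences estimator by collecting the coefficient of each error before computing any variance. The dependence among quadruples then enters only through the weights $Z_{ij}$, and these are controlled by the variance of a sample mean.

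\citet{szini2023} proposes two relaxations of the model. One is dependence between $A_i$ and $B_i$. Theorem \ref{thm:main} covers it and shows that the limit does not change, because $\omega$ involves only the marginal laws of the two attributes. The other is dependence between $U_{ij}$ and $U_{ji}$, which we have not treated. Lemma \ref{lem:exact} and the bound \eqref{eq:weight} remain true in that case, but the characteristic function would factor over unordered pairs. For non-linear estimators such as the conditional logit, the score is not linear in the errors, and a projection argument is still needed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:exact}}

Exchanging $j$ with $k$, or $i$ with $l$, permutes the ordered quadruples and reverses the sign of $\tilde X_{ijkl}$. So for any array $V$, the four signed terms of $\tilde X_{ijkl}(V_{ij}-V_{ik}-V_{lj}+V_{lk})$ have the same average, and
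\[
\avg_{ijkl}\tilde X_{ijkl}\tilde V_{ijkl}=4\avg_{ijkl}\tilde X_{ijkl}V_{ij}=4\avg_{ij}Z_{ij}V_{ij}.
\]
Take $V=U$ for the score. For the Hessian take $V=W$, noting that $\tilde W=\tilde X$ because differencing removes $a(A_i)$, $b(B_j)$ and constants. \qed

\subsection{Proof of Lemma \ref{lem:pair}}

Let $m=\lfloor M/2\rfloor$. For an ordering $\pi$ of the $M$ agents, put
\[
T_\pi=\frac1m\big(H_{\pi_1\pi_2}+H_{\pi_3\pi_4}+\dots+H_{\pi_{2m-1}\pi_{2m}}\big).
\]
Given $\mathcal G$, this is the mean of $m$ i.i.d.\ draws from the common law, so the law of $T_\pi-h$ does not depend on $\pi$. The mean of $T_\pi$ over all $M!$ orderings gives equal weight to all ordered pairs, and thus equals $\bar H$. By the triangle inequality,
\[
\|\bar H-h\|_p\le\|T_\pi-h\|_p,\qquad p=1,2.
\]
For (i), use $\|T_\pi-h\|_2^2=\E[\operatorname{Var}(H_{kl}\mid\mathcal G)]/m\le\E[H_{kl}^2]/m$. For (ii), use the law of large numbers: the sample mean of i.i.d.\ integrable variables converges in $L^1$ to their expectation. \qed

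\subsection{Proof of Theorem \ref{thm:proj}}

(i) By Lemma \ref{lem:exact},
\[
\sqrt n\,U_N-4S_N=4n^{-1/2}\sum_{i\ne j}(Z_{ij}-W_{ij})U_{ij}.
\]
By Assumption \ref{a1}, the $n$ summands are centered and uncorrelated, each with variance $\sigma_u^2\varepsilon_N^2$. With \eqref{eq:weight}, this gives the first claim. In the same way $\operatorname{Var}(\sqrt n\,U_N)=16\sigma_u^2\,\E[Z_{12}^2]$, and $\E[Z_{12}^2]=\omega+\varepsilon_N^2$ by \eqref{eq:cond}.

(ii) Each error other than $U_{ij}$ and $U_{ji}$ is centered and independent of the attributes and $\F_{ij}$ jointly. So Lemma \ref{lem:exact} and \eqref{eq:cond} give
\[
\E[U_N\mid\F_{ij}]=\frac4n(W_{ij}U_{ij}+W_{ji}U_{ji}),\qquad\text{whence}\qquad \E[U_N\mid A_i,B_j,U_{ij}]=\frac4nW_{ij}U_{ij}.
\]
Summing yields both projections. For $N=4$ we have $U_N=s_{1234}$ and $n=12$, so the same formulas give $\bar s_{12}=W_{12}U_{12}/3$ and $\E[s_{1234}\mid\F_{12}]=\bar s_{12}+\bar s_{21}$. Thus $\delta_2=\sigma_u^2\omega/9$. The centered variables $s_{1234}$ and $s_{1256}$ share only the attributes and errors that generate $\F_{12}$, so they are independent given $\F_{12}$. Therefore $\Delta_2=\E[(\bar s_{12}+\bar s_{21})^2]=2\delta_2$. \qed

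\subsection{Proof of Proposition \ref{prop:hess}}

By Lemma \ref{lem:exact} and \eqref{eq:cond}, $\Gamma=\E[\hat\Gamma]=4\,\E[Z_{12}W_{12}]=4\omega$. By Lemma \ref{lem:exact} and the Cauchy--Schwarz inequality,
\[
\E\Big|\hat\Gamma-4\avg_{ij}W_{ij}^2\Big|\le4\,\E|(Z_{12}-W_{12})W_{12}|\le4\varepsilon_N\sqrt\omega\to0 .
\]
Now apply \eqref{eq:lln}. \qed

\subsection{Proof of Lemma \ref{lem:clt}}

Let $\varphi$ be the characteristic function of $U_{12}$, and let $\psi(u)=\exp(-\sigma_u^2u^2/2)$. Both have modulus at most one, and both equal $1-\sigma_u^2u^2/2+o(u^2)$ as $u\to0$. Hence $|\varphi(u)-\psi(u)|=u^2\rho(u)$, where $\rho$ is bounded and $\rho(u)\to\rho(0)=0$ as $u\to0$.

Fix a real $t$. Integrating out the errors gives $\E[e^{\mathrm{i}tS_N}]=\E\prod_{i\ne j}\varphi(tW_{ij}/\sqrt n)$. Replace $\varphi$ by $\psi$ in one factor at a time. Each of the $n$ replacements changes the product by at most the change in that factor, so
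\[
\Big|\E[e^{\mathrm{i}tS_N}]-\E\exp\Big(-\tfrac12t^2\sigma_u^2\avg_{ij}W_{ij}^2\Big)\Big|\le t^2\,\E\big[W_{12}^2\,\rho(tW_{12}/\sqrt n)\big].
\]
The right side tends to zero by dominated convergence. By \eqref{eq:lln} and bounded convergence, the second expectation on the left tends to $\exp(-t^2\sigma_u^2\omega/2)$. L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:proj}(i) and Lemma \ref{lem:clt} give $\sqrt n\,U_N=4S_N+o_p(1)\xrightarrow{d}N(0,16\sigma_u^2\omega)$. By Proposition \ref{prop:hess}, $\hat\Gamma\xrightarrow{p}\Gamma=4\omega>0$, so \eqref{eq:est} holds with probability tending to one. Slutsky's theorem gives the expansion and the limit $N(0,\sigma_u^2/\omega)$, and consistency follows. The other two expressions for $\Sigma$ come from Theorem \ref{thm:proj}(ii). \qed

\subsection{Proof of Theorem \ref{thm:var}}

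For an array $V$, use the norm $|V|_N=(\avg_{ij}V_{ij}^2)^{1/2}$, which is unchanged by transposition. Then $\hat\delta_2=|\hat s|_N^2$ and $\hat\Delta_2=|\hat s+\hat s^\top|_N^2$. By Lemma \ref{lem:pair}(ii) and Appendix A.3, $|\bar s|_N^2\xrightarrow{p}\delta_2$ and $|\bar s+\bar s^\top|_N^2\xrightarrow{p}\Delta_2$. By the triangle inequality, it suffices to show that $|\hat s-\bar s|_N\xrightarrow{p}0$.

We have $3(\hat s-\bar s)=R-(\bhat-\beta_1)Q$, where
\[
R_{ij}=\Big(\avg_{kl}\tilde X_{ijkl}\tilde U_{ijkl}\Big)-W_{ij}U_{ij},\qquad Q_{ij}=\avg_{kl}\tilde X_{ijkl}^2 .
\]
Given $\F_{ij}$, the product $\tilde X_{ijkl}\tilde U_{ijkl}$ is a fixed function of $(B_k,A_l,U_{ik},U_{lj},U_{lk})$ with mean $W_{ij}U_{ij}$. Its unconditional second moment is $4\sigma_u^2\Gamma$. So Lemma \ref{lem:pair}(i) gives $\E|R|_N^2=O(1/N)$.

Since $\bhat-\beta_1=O_p(n^{-1/2})$, it remains to show that $n^{-1/2}|Q|_N\xrightarrow{p}0$. Let $P_{ij}=\avg_{kl}(\tilde X_{ijkl}^2-\sqrt N)_+$, so that $0\le Q_{ij}\le\sqrt N+P_{ij}$. As $P$ is nonnegative, $|P|_N\le\sqrt n\,\avg_{ij}P_{ij}$. Therefore
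\[
n^{-1/2}\,\E|Q|_N\le\sqrt{N/n}+\E\big[(\tilde X_{1234}^2-\sqrt N)_+\big]\to0
\]
by dominated convergence. The last claim of the theorem follows from Proposition \ref{prop:hess}. \qed

\end{document}
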